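# A short proof of the optimal reorientation rule for a walker with a diffusing heading

Claude

*Autonomous unpublished manuscript*

**Subject areas:** behaviour, biophysics

## Abstract

An animal holding a straight course must decide how much drift to tolerate before it stops to take a new bearing. Mori and Mahadevan modelled this decision by a walker whose heading diffuses, is known exactly, and can be reset instantly at a fixed cost. They obtained a threshold rule and its speed from a free-boundary problem, a numerical solution and a stationary ansatz. Here we give a short, rigorous proof of their result. Itô's formula, applied once to a cosine plus a parabola, shows that every reset incurs a nonnegative penalty which vanishes at the threshold. When the scaled cost $z$ is below 2, this gives the threshold and the maximal long-run speed among all non-anticipating strategies. When $z\ge2$, it is optimal never to reset. For $z<2$ we then use Brownian scaling to show that the optimal finite-horizon policy approaches the threshold rule, with an explicit error bound.

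## 1. Introduction

Moving in a straight line is difficult when small errors of heading accumulate. Ball-rolling dung beetles interrupt their runs to climb onto the ball and take a bearing, and they do so more often on rough ground [1]. Each pause improves the direction of travel but delays progress, so there should be a best moment to make it.

Peleg and Mahadevan [2] studied this trade-off numerically. Mori and Mahadevan [3] then found exact formulae for the best threshold angle and the resulting speed. Building on Ref. [4], they write a Bellman equation on a moving domain with Neumann boundary conditions and determine the shape of the domain numerically. They then solve the equation under the ansatz that the cost-to-go is linear in time. Rigorous methods for long-run problems of this kind exist in the theory of impulse control. They rely on verification theorems, on an auxiliary stopping problem, or on renewal theory [5–7] (see Ref. [8] for resetting at prescribed boundaries).

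In this article we prove the main result of Ref. [3] directly. The threshold and the speed follow from one identity, valid for every strategy, and from the sign of one elementary function. The same identity, combined with Brownian scaling, justifies the stationary ansatz. We treat the basic model, with exact knowledge of the heading and instantaneous resets, and not the variants with further sources of error that are also discussed in Ref. [3].

The tools are classical. Reducing a stopping problem to a pointwise optimization by means of a martingale is the method of Graversen and Peskir [9] and of Beibel and Lerche [10]. Its closest form to ours is Peskir's treatment of integrals of Brownian paths [11]. Summing over interventions is the usual step in verification proofs, such as Theorem 4.1 of Ref. [7]. Rescaling time to compare horizons is familiar from American options [12]. Our contribution is to combine these ideas so that no free boundary has to be analysed.

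## 2. Mathematical model

Following Ref. [3], the agent advances along the preferred axis according to

$$\dot x=v_0\cos\theta,\qquad \dot\theta=\eta,\qquad \langle\eta(t)\eta(t')\rangle=2D\,\delta(t-t'),\tag{2.1}$$

where $\eta$ is Gaussian white noise. A reorientation sets $\theta$ to zero and costs $x_c$. The constants $v_0$, $D$ and $x_c$ are positive, and $z=x_cD/v_0$.

A *strategy* is a nondecreasing sequence of stopping times of the noise, of which almost surely finitely many precede the final time $t_f$. It may therefore depend on the entire past. If $N$ reorientations occur in $[t,t_f)$, the cost and the optimal cost-to-go are

$$\mathcal F=\big\langle-[x(t_f)-x(t)]+x_cN\big\rangle,\qquad J(\theta,t)=\inf\mathcal F,\tag{2.2}$$

where the infimum is over strategies started from heading $\theta$ at time $t$. The *long-run speed* of a strategy is $\limsup_{t_f\to\infty}[-\mathcal F/(t_f-t)]$. We track the heading on the real line. Since only its cosine matters, $J$ is $2\pi$-periodic, and we take initial headings in $[-\pi,\pi]$ unless stated otherwise.

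The agent can always reorient at once, so $J(\theta,t)\le J(0,t)+x_c$. The optimal policy is described by the set

$$\Omega(t)=\{\theta\in[-\pi,\pi]:\ J(\theta,t)<J(0,t)+x_c\}.$$

Inside $\Omega(t)$ an immediate reorientation is strictly suboptimal, and outside it an immediate reorientation loses nothing.

| Symbol | Description |
|---|---|
| $z=x_cD/v_0$ | Scaled cost of a reorientation |
| $L=D(t_f-t)$ | Scaled remaining time |
| $\sigma(a)=\sin(a)/a$ | With $\sigma(0)=1$ |
| $\theta_a$, $v^*$ | Threshold angle and maximal speed |
| $\phi_k$ | Heading just before the $k$th reorientation |

*Table 1. Notation.*

The result of Ref. [3], in the precise form that we prove, is the following.

**Theorem.**

**A.** *If $z<2$, there is a unique $\theta_a\in(0,\pi)$ such that*

$$\tfrac12\theta_a\sin\theta_a+\cos\theta_a=1-z.\tag{2.3}$$

*From any initial heading, the maximal long-run speed is*

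$$v^*=v_0\,\frac{\sin\theta_a}{\theta_a}.\tag{2.4}$$

*It is attained by the threshold rule, which reorients whenever $|\theta|\ge\theta_a$. From an initial heading in $[-\theta_a,\theta_a]$, this rule is within $x_c$ of optimal on every finite horizon.*

**B.** *From any initial heading, never reorienting is optimal if and only if $z\ge2$, or $z<2$ and $L\le\log[2/(2-z)]$. For $z\ge2$ the maximal long-run speed is zero.*

**C.** *Let $z<2$, $L>0$ and $\varepsilon=\sqrt{8z/L}+z/L$. For $|\theta|\le\pi$,*

$$\sigma(\theta)>\frac{v^*}{v_0}+\varepsilon\ \Rightarrow\ \theta\in\Omega(t),\qquad \sigma(\theta)\le\frac{v^*}{v_0}-\varepsilon\ \Rightarrow\ \theta\notin\Omega(t).\tag{2.5}$$

*Thus, for large $L$, the set $\Omega(t)$ lies between two intervals with endpoints $\pm\theta_a+O(L^{-1/2})$. Moreover, as $L\to\infty$, $J(\theta,t)+v^*(t_f-t)$ converges uniformly to*

$$j(\theta)=\begin{cases}b-\dfrac{v^*}{2D}\theta^2-\dfrac{v_0}{D}\cos\theta,&|\theta|\le\theta_a,\\[2mm] j(0)+x_c,&\theta_a\le|\theta|\le\pi,\end{cases}\tag{2.6}$$

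*for some constant $b$.*

**D.** *Let $z<2$. Under the threshold rule, the mean time between reorientations is $\langle T\rangle=\theta_a^2/(2D)$, which decreases with $D$ at fixed $v_0$ and $x_c$. The law of the heading converges to the density $P_{\rm ss}(\theta)=(\theta_a-|\theta|)/\theta_a^2$ on $[-\theta_a,\theta_a]$.*

## 3. Analysis of the model and results

### (a) Optimal control framework

We measure time in units of $1/D$ and length in units of $v_0/D$. The speed is then 1, a reorientation costs $z$, and the elapsed time $u$ runs over $[0,L]$. Between reorientations $d\theta=dW$, where $W$ is a Brownian motion with $\langle W(u)^2\rangle=2u$. We maximize the gain

$$G=\Big\langle\int_0^L\cos\theta(u)\,du-zN\Big\rangle,$$

whose supremum from the initial heading $\theta_0$ is $V(\theta_0,L)=-(D/v_0)J(\theta_0,t)$.

Let $\tau_1,\dots,\tau_N$ be the reorientation times, and let $\phi_1,\dots,\phi_N$ be the headings just before them. We write $\phi_{N+1}=\theta(L)$ for the final heading. For a smooth function $f(\theta,u)$, Itô's formula gives

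$$f(\phi_{N+1},L)-f(\theta_0,0)=\int_0^L(\partial_uf+\partial_\theta^2f)\,du+\sum_{k=1}^N\big[f(0,\tau_k)-f(\phi_k,\tau_k)\big]+M,\tag{3.1}$$

where $M=\int_0^L\partial_\theta f\,dW$. Every strategy satisfies $|\theta(u)|\le|\theta_0|+2\max_{[0,L]}|W|$. Hence $\langle M\rangle=0$ whenever $\partial_\theta f$ grows at most linearly, as it does in all our uses of Eq. (3.1).

### (b) Optimal navigation strategy

For $0<a\le\pi$, define

$$H_a(\theta)=\cos\theta-\cos a+\tfrac12\sigma(a)\,(\theta^2-a^2).\tag{3.2}$$

This function is even, vanishes at $\pm a$, and satisfies

$$H_a'(\theta)=\theta\,[\sigma(a)-\sigma(\theta)],\qquad H_a''(\theta)=\sigma(a)-\cos\theta.$$

We have $\sin a-a\cos a=\int_0^ay\sin y\,dy>0$, so $\sigma$ decreases strictly from 1 to 0 on $[0,\pi]$. It follows that $H_a$ decreases strictly on $[0,a]$ and increases on $[a,\pi]$. Reducing $\theta$ modulo $2\pi$ into $[-\pi,\pi]$ preserves $\cos\theta$ and does not increase $\theta^2$, so it does not increase $H_a$. Therefore

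$$H_a\ge0\ \text{ on }\mathbb R,\qquad H_a\le H_a(0)\ \text{ on }[-a,a].\tag{3.3}$$

The value $H_a(0)=1-\cos a-\frac12a\sin a$ has derivative $\frac12(\sin a-a\cos a)>0$ with respect to $a$, and it rises from 0 to 2. For $z<2$ there is thus exactly one $a=\theta_a\in(0,\pi)$ with $H_a(0)=z$. This is Eq. (2.3).

Write $H=H_{\theta_a}$ and $v=\sigma(\theta_a)$. Since $H''=v-\cos\theta$ and $H(0)=z$, averaging Eq. (3.1) with $f=H$ gives, for every strategy and every real $\theta_0$,

$$\boxed{\,G=vL+H(\theta_0)-P,\qquad P=\Big\langle\sum_{k=1}^{N+1}H(\phi_k)\Big\rangle\ge0.\,}\tag{3.4}$$

If $\langle N\rangle=\infty$, both sides equal $-\infty$. We call $P$ the *penalty* of the strategy.

Since $P\ge0$, no strategy gains more than $vL+H(\theta_0)$. Now consider the threshold rule, which reorients finitely often because $W$ is uniformly continuous on $[0,L]$. If $|\theta_0|\le\theta_a$, all its reorientations occur at zeros of $H$. Only the final term of $P$ remains, and Eq. (3.3) gives $P\le z$. The rule is therefore within $z$ of optimal, which is $x_c$ in the original units. If $|\theta_0|>\theta_a$, the initial reorientation adds only $H(\theta_0)$ to $P$. In both cases $G/L\to v$, and part A is proved.

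Expanding $H_a(0)=a^4/24+O(a^6)$ recovers the low-noise laws $\theta_a\approx(24z)^{1/4}$ and $v^*\approx v_0(1-\sqrt{2z/3})$.

### (c) High costs and short horizons

For any $z>0$, take $f=(1-e^{u-L})\cos\theta$ in Eq. (3.1). Then $\partial_uf+\partial_\theta^2f=-\cos\theta$ and $f(\cdot,L)=0$, so

$$G=(1-e^{-L})\cos\theta_0+\Big\langle\sum_{k=1}^N\big[(1-e^{\tau_k-L})(1-\cos\phi_k)-z\big]\Big\rangle.\tag{3.5}$$

The first term is the gain of never reorienting. If $2(1-e^{-L})\le z$, no summand is positive, and never reorienting is optimal.

Otherwise, choose $\delta\in(0,L)$ with $2(1-e^{\delta-L})>z$. Reorient once, on reaching $\pm\pi$, provided that this happens before time $\delta$. This event has positive probability and contributes a positive summand, so the strategy does strictly better.

The inequality $2(1-e^{-L})\le z$ is the condition in part B. For $z\ge2$ it holds for all $L$, and then $|V|\le1$, so the maximal speed is zero. This proves part B.

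### (d) Approach to the stationary regime

Let $z<2$. We first show that extra time is worth almost exactly $v$ per unit when $L$ is large. The decision about the first reorientation can then be read off from the functions $H_a$.

#### (i) The value of extra time

Let $r(L)$ be the infimum of the penalty from $\theta_0=0$. By §3(b),

$$V(0,L)=vL+z-r(L),\qquad 0\le r(L)\le z.$$

We need two facts. First, Eq. (3.1) with $f=\theta^2$ shows that every strategy started at zero satisfies

$$\Big\langle\sum_{k=1}^{N+1}\phi_k^2\Big\rangle=2L.\tag{3.6}$$

Second, $\sqrt H$ is 1-Lipschitz, by the argument for Glaeser's inequality [13]. Indeed, $H''\le2$ gives $0\le H(\theta+y)\le H(\theta)+H'(\theta)y+y^2$ for all $y$. The discriminant of this quadratic shows that $H'^2\le4H$, and hence $H(\theta+y)\le(\sqrt{H(\theta)}+|y|)^2$.

Now take a strategy started at zero with horizon $L>0$. Multiply all angles by $\lambda>0$ and all times by $\lambda^2$. By Brownian scaling, the result is a strategy with horizon $L'=\lambda^2L$ and headings $\lambda\phi_k$. By the two facts and Minkowski's inequality, its penalty $P'$ satisfies

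$$\sqrt{P'}\le\sqrt P+|\lambda-1|\sqrt{2L}=\sqrt P+\sqrt2\,\big|\sqrt{L'}-\sqrt L\big|.$$

Taking infima, exchanging $L$ and $L'$, and using $r\le z$, we obtain

$$|r(L)-r(L')|\le\sqrt{8z}\,\big|\sqrt L-\sqrt{L'}\big|.$$

This extends to $L'=0$ by continuity, since $|V(0,L')|\le L'$. As $\sqrt L-\sqrt{L-u}\le u/\sqrt L$, the quantity $A(u)=V(0,L)-V(0,L-u)$ obeys

$$|A(u)-vu|\le u\sqrt{8z/L},\qquad 0\le u\le L.\tag{3.7}$$

#### (ii) The first reorientation

Define $U(\theta_0,L)=V(\theta_0,L)-V(0,L)+z$. Then $U\ge0$, and $\Omega(t)$ is the set where $U>0$. Splitting a strategy at its first reorientation gives

$$U(\theta_0,L)=\sup_{\tau\le L}\Big\langle\int_0^\tau\cos[\theta_0+W(u)]\,du-A(\tau)+z\,\mathbf 1_{\{\tau=L\}}\Big\rangle,\tag{3.8}$$

where $\tau$ is a stopping time and $\tau=L$ means that no reorientation occurs.

Here "$\le$" follows from the strong Markov property: given the past at $\tau<L$, what remains is a strategy started at zero with horizon $L-\tau$. For "$\ge$", fix $\delta>0$ and reorient at $\tau$ if $\tau<L$. Then follow a $\delta$-optimal strategy for the largest multiple of $\delta$ not exceeding $L-\tau$, and make no further reorientations. Since $|\cos\theta|\le1$, this loses at most $3\delta$.

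For any $a\in(0,\pi]$, Itô's formula for $H_a$ turns Eq. (3.8) into

$$U(\theta_0,L)=H_a(\theta_0)+\sup_{\tau\le L}\Big\langle\sigma(a)\tau-A(\tau)+z\,\mathbf 1_{\{\tau=L\}}-H_a\big(\theta_0+W(\tau)\big)\Big\rangle.\tag{3.9}$$

Suppose that $\sigma(a)\le v-\varepsilon$. We have $z\mathbf 1_{\{\tau=L\}}\le z\tau/L$, so Eqs. (3.3) and (3.7) make the expression inside the average nonpositive. Thus

$$\sigma(a)\le v-\varepsilon\quad\Rightarrow\quad U(\theta_0,L)\le H_a(\theta_0).\tag{3.10}$$

Suppose instead that $\sigma(a)\ge v+\varepsilon$ and $|\theta_0|\le a$. Then $a<\theta_a$, so $H_a\le z$ on $[-a,a]$. Let $\tau$ be the first time at which $|\theta_0+W|=a$, or $L$ if that is earlier. By Eq. (3.7), $\sigma(a)\tau\ge A(\tau)$. The last term inside the average vanishes if $\tau<L$, and it is compensated by $z$ if $\tau=L$. Thus

$$\sigma(a)\ge v+\varepsilon,\ \ |\theta_0|\le a\quad\Rightarrow\quad U(\theta_0,L)\ge H_a(\theta_0).\tag{3.11}$$

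If $\sigma(\theta_0)\le v-\varepsilon$, choosing $a=|\theta_0|$ in Eq. (3.10) gives $U=0$. If $\sigma(\theta_0)>v+\varepsilon$, choosing $a$ slightly larger than $|\theta_0|$ in Eq. (3.11) gives $U>0$. This proves Eq. (2.5).

For large $L$, define $a_\pm\in(0,\pi)$ by $\sigma(a_\pm)=v\mp\varepsilon$. Since $\sigma'(\theta_a)\ne0$, we have $a_\pm=\theta_a+O(L^{-1/2})$. We have shown that $0\le U\le H_{a_+}$ everywhere, that $U\ge H_{a_-}$ for $|\theta|\le a_-$, and that $U=0$ for $a_+\le|\theta|\le\pi$. Hence

$$U(\theta,L)\to H\big(\min\{|\theta|,\theta_a\}\big)\quad\text{uniformly on }[-\pi,\pi].\tag{3.12}$$

#### (iii) The limiting cost-to-go

Since $V(\theta,L)-vL=U(\theta,L)-r(L)$, it remains to show that $r(L)$ converges. We use a monotonicity argument familiar from value iteration.

Let $m(L)\le z$ be the infimum of the penalty over all strategies and all real initial headings. This function is nondecreasing: on a longer horizon, condition on the past at the moment when time $L$ remains, and discard the earlier, nonnegative terms of the penalty. Therefore $m(L)$ converges.

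By Eq. (3.4), $m(L)-r(L)=\inf_{\theta\in\mathbb R}[H(\theta)-U(\theta,L)]$. The bracket vanishes at $\theta=0$. Its infimum may be taken over $[-\pi,\pi]$, because $U$ is periodic and reduction modulo $2\pi$ does not increase $H$. On that interval Eq. (3.12) bounds it below by $-o(1)$, uniformly. Hence $r(L)-m(L)\to0$, and $r(L)$ has a limit $r_\infty$. In the original units,

$$J(\theta,t)+v^*(t_f-t)\to\frac{v_0}{D}\Big[r_\infty-H\big(\min\{|\theta|,\theta_a\}\big)\Big]$$

uniformly. This is Eq. (2.6), and part C is proved.

### (e) Statistics of the reorientations

Under the threshold rule, the time $T$ between reorientations is the exit time of $W$ from $(-\theta_a,\theta_a)$, so its properties are classical [14]. Stopping the martingale $W^2-2u$ gives $\langle T\rangle=\theta_a^2/2$, or $\theta_a^2/(2D)$ in the original units. The latter equals $x_c\theta_a^2/(2v_0z)$, and Eq. (2.3) can be rewritten as

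$$\frac{z}{\theta_a^2}=\frac12\sin\frac{\theta_a}{2}\int_0^1y\sin\frac{y\theta_a}{2}\,dy.$$

The right-hand side increases with $\theta_a\in(0,\pi)$, and $\theta_a$ increases with $D$. Hence $\langle T\rangle$ decreases with $D$.

In scaled units, the cosine expansion of the heat equation on the interval gives the density of $T/\theta_a^2$ as

$$\pi\sum_{n\ge0}(-1)^n(2n+1)\,e^{-\pi^2(2n+1)^2w/4},\qquad w>0,$$

in agreement with Ref. [3].

Finally, let $g$ be continuous on $[-\theta_a,\theta_a]$. The function $f(\theta)=\frac12\int_{-\theta_a}^{\theta_a}|\theta-y|\,g(y)\,dy$ satisfies $f''=g$ on this interval. The two exits are equally likely, so

$$\Big\langle\int_0^Tg(W)\,du\Big\rangle=\frac{f(\theta_a)+f(-\theta_a)}2-f(0)=\frac12\int_{-\theta_a}^{\theta_a}(\theta_a-|y|)\,g(y)\,dy.$$

A right-continuous regenerative process whose cycle length is non-lattice and has finite mean converges in law to the mean occupation measure of one cycle divided by the mean cycle length [15, ch. VI]. Dividing by $\theta_a^2/2$ gives $P_{\rm ss}$, which completes part D.

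## 4. Discussion

On $[-\theta_a,\theta_a]$, the function $H$ coincides with the stationary solution of Ref. [3] up to sign, scale and an additive constant. The simplification comes from keeping the same formula outside this interval, where the true cost-to-go is constant. The resulting function is smooth and has a double zero at the threshold, so no boundary condition has to be derived and no matching has to be checked. The single identity (3.4) both bounds every strategy and evaluates the threshold rule.

For $z<2$, the argument also has two consequences for comparisons with observed behaviour.

1. A reorientation at heading $\phi$ carries the penalty $(v_0/D)H(\phi)$. The expected sum of these penalties is the shortfall from the displacement $v^*(t_f-t)$, up to the initial and final terms in Eq. (3.4). It can be estimated from the angles at which reorientations occur.
2. The derivation of Eq. (3.4) requires only that $W$ remain a Brownian motion given the agent's information. The upper bound $v^*$ therefore also applies to randomized strategies, including the Poissonian one considered in Ref. [3].

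At a finite horizon, Eq. (2.5) leaves a band of headings around $\pm\theta_a$ undecided, and we do not expect its width $O(L^{-1/2})$ to be sharp. Another natural question is whether a similar penalty identity exists when the agent must infer its heading or its target from noisy measurements, as in Refs. [3,16].

**Data accessibility.** No data or numerical computations are used.
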